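# Exact learning rates of neural network estimators via the convexity gap of FNNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regularized least squares over feed forward neural networks (FNNs) with $m$ logistic neurons and $\ell^1$-bounded coefficients, under an arbitrary distribution with bounded outputs. In one variable, Zhao and Yu bounded the error by twice an approximation error plus a term of order $\sqrt{m\log n/n}$. We replace the factor two by one, and the remainder by $(mn)^{-1/2}+n^{-2/3}$, which decreases with the width. No estimator with values in the same class has a remainder of smaller order. In dimension $d$ we obtain $m^{-1/(2d)}n^{-1/2}+n^{-(d+1)/(2d+1)}$ and show that the exponents are optimal. In one variable we also determine the best remainder for the factor two, including its logarithm.**

## I. Introduction

Consider a Borel probability measure $\rho$ on $X\times[-L,L]$, where $X=[-1,1]^d$, and an independent sample $z=\{(x_i,y_i)\}_{i=1}^n$ drawn from it. The risk and the empirical risk are
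$$\varepsilon(f)=E(f(x)-y)^2,\qquad \varepsilon_n(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .$$
With $f_\rho(x)=E(y|x)$, we have $\varepsilon(f)-\varepsilon(f_\rho)=\|f-f_\rho\|^2$ in $L^2_{\rho_X}$.

Let $\sigma(u)=1/(1+e^{-u})$, and let $B\ge L$ possibly depend on $n$. The hypothesis space is
$$\mathcal H_m=\Big\{\sum_{j=1}^m c_j\sigma(a_j\cdot x+b_j):\ a_j\in R^d,\ b_j\in R,\ \sum_j|c_j|\le B\Big\}.$$
The estimator $f_z$ minimizes $\varepsilon_n(f)+\lambda\sum_jc_j^2$ over $\mathcal H_m$, with $0\le\lambda\le1/n$. The infimum need not be attained, so we accept any measurable minimizer up to $B^2/n$. This includes the estimator of Zhao and Yu [1], where $B$ is called $L_n$. Write
$$A=\inf_{f\in\mathcal H_m}\|f-f_\rho\|^2,\qquad \mathcal R(f)=\|f-f_\rho\|^2-A .$$

The main theorem of [1] concerns $d=1$. At fixed confidence and with its free parameter optimized, it gives
$$\|f_z-f_\rho\|^2\le 2A'+O\big(B^2\sqrt{m\log n/n}\big),\tag{1}$$
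where $A'\ge A$ is the error of a particular FNNs operator.

Three other kinds of bound are known. We describe them for fixed $B$ and $d$.

- Covering arguments give a remainder $m\log n/n$, at the cost of a factor larger than one before $A$ or an extra approximation term [2], [3], [4].
- Rademacher averages give $\mathcal R(f_z)=O(n^{-1/2})$ for every width [5].
- Makovoz's approximation method [6] and the rates for convex hulls [7], [8] can be combined to give $\mathcal R(f_z)=O(m^{-1-1/d}+n^{-(d+1)/(2d+1)})$. For wide ReLU-type networks and regular $f_\rho$, rates that are minimax up to logarithms appear in [9], [10].

In the other direction, non-convexity and multiple best approximations are known sources of $n^{-1/2}$ lower bounds for a fixed class [11], [12], [13]. Those results do not determine the dependence on the width.

This paper determines that dependence. For $m=n^\alpha$ with $0<\alpha<d/(2d+1)$, our bound on $\mathcal R(f_z)$ is smaller by a power of $n$ than both bounds on $\mathcal R(f_z)$ above. For example, take $d=1$ and $m=n^{1/4}$. The remainder in (1) is about $n^{-3/8}$, those two bounds give $n^{-1/2}$, and the true order is $n^{-5/8}$. For $m\ge n^{d/(2d+1)}$ we recover the known convex hull rate.

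## II. Ridge Step Functions and Related Conclusions

In this section and in all proofs we rescale so that $B=1$. A *neuron* is a function $\sigma(a\cdot x+b)$, and $\mathcal N$ denotes a covering number. Let $\mathcal D$ be the set of indicators $1\{a\cdot x+b>0\}$. The set $\mathcal K=\bigcup_m\mathcal H_m$ is convex.

Since $\sigma(u)=\int1\{u>v\}\,d\sigma(v)$, every neuron is an average of members of $\mathcal D$. Conversely, every member of $\mathcal D$ is the pointwise limit of $\sigma(\kappa(a\cdot x+b)-\sqrt\kappa)$ as $\kappa\to\infty$.

*Proposition 1:* The following hold with $C=C(d)$, for every probability measure $Q$, every $\rho$ and $0<\epsilon\le1$.

(a) $\mathcal N(\epsilon,\mathcal D,L^2_Q)\le C\epsilon^{-2d}$.

(b) $\log\mathcal N(\epsilon,\mathcal K,L^2_Q)\le C\epsilon^{-2d/(d+1)}$.

(c) The convexity gap $\Delta=\inf_{\mathcal H_m}\varepsilon-\inf_{\mathcal K}\varepsilon$ satisfies $\Delta\le\min\{A,Cm^{-1-1/d}\}$.

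Proof. Half-spaces cut $O(N^d)$ subsets from $N$ points, so (a) is Haussler's packing lemma ([14]; [15, Lemma 5.14]). Covering numbers $O(\epsilon^{-V})$ give entropy $O(\epsilon^{-2V/(V+2)})$ for the closed convex hull [16, Theorem 2.6.9]. This proves (b).

Clearly $\Delta\le A$. For the other bound we use Makovoz's stratified sampling [6], and may assume $m\ge2$. By (a), split $\mathcal D\cup-\mathcal D$ into at most $m/2$ parts of squared diameter at most $Cm^{-1/d}$.

Let $f$ be a convex combination of its members, with weight $w_i$ on part $i$. Replace the contribution of that part by $w_i$ times the mean of $\lceil mw_i/2\rceil$ independent draws from its normalized weights. The resulting $\tilde f$ has at most $m$ terms, so it lies in the closure of $\mathcal H_m$. Since $E\tilde f=f$,
$$E\varepsilon(\tilde f)-\varepsilon(f)=E\|\tilde f-f\|^2\le\sum_i\frac{2w_i}{m}Cm^{-1/d}.$$
Every member of $\mathcal K$ is a limit of such $f$, and (c) follows. ∎

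In one variable, (b) can be refined below the scale $1/m$. The usual estimate there is $Cm\log(1/\epsilon)$.

*Theorem 1:* For $d=1$, every $Q$ and $0<\epsilon\le1/m$,
$$\log\mathcal N(\epsilon,\mathcal H_m,L^2_Q)\le Cm\log\frac{e}{m\epsilon}.$$

Proof. Put $\|g\|_{BV}=\sup|g|+\operatorname{Var}g$, where Var is total variation. A BV ball of radius $v$ has $\epsilon$-entropy at most $Cv/\epsilon$ in $L^2$ of any probability measure [16, Theorem 2.7.5].

Compose all functions with the quantile function of $Q$. This embeds $L^2_Q$ isometrically in $L^2(0,1)$ and does not increase BV norms. Let $\eta=m\epsilon/8$, and divide $(0,1)$ into $K=\lceil m/\eta^2\rceil$ equal cells. Let $\bar f$ equal, on each cell, the midpoint value of $f$. Then $\bar f$ depends only on the values of the network at $K$ fixed points of $X$, which we call nodes.

*Covering $f-\bar f$.* We allocate accuracy according to variation, in the spirit of [17]. Let $v_i$ be the variation of $f$ on cell $i$, and $n_i=\lfloor mv_i\rfloor$. Since $\sum v_i\le1$, there are at most $\binom{K+m}{m}\le(C/\eta^2)^m$ vectors $(n_i)$.

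On the cells with $n_i=0$, approximation by zero has total squared error at most $\sum_{n_i=0}v_i^2/K\le1/(mK)$. There are at most $m$ other cells. On each of them $\|f-\bar f\|_{BV}\le4n_i/m$, so $e^{Cn_i}$ functions suffice for squared error $1/(m^2K)$. Hence $(C/\eta^2)^m$ balls of radius $2\eta/m$ cover all $f-\bar f$.

*A short list of neurons.* For $a\ne0$, let $I=\{x\in R:|ax+b|\le\log(1/\eta)\}$. By the one-third trick, $I$ lies in an interval $I'$ of length at most $6|I|$ from one of the two dyadic grids
$$\{2^{-j}([0,1)+i+(-1)^j\theta):i,j\in Z\},\qquad\theta\in\{0,1/3\}.$$
Intervals of one grid are nested or disjoint, so they cut at most $2K$ nonempty sets from the nodes. Record:

- the sign of $a$;
- the set of nodes in $I'$ or, if it is empty, the gap containing $I'$;
- the values of $ax+b$ at the extreme nodes in $I'$, rounded to multiples of $\eta$.

These values are at most $12\log(1/\eta)$ in modulus, so there are at most $CK\eta^{-4}$ records. Neurons with the same record differ by at most $\eta$ at every node. Constant neurons need $C/\eta$ further records. List one neuron for each record.

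A difference of two neurons has at most five monotone pieces, because the numerator of its derivative is an exponential sum with at most five terms. So every neuron $g$ has a listed $g_1$ with $\|\bar g-\bar g_1\|_{BV}\le11\eta$.

*Covering $\bar f$.* We obtain $\bar f=\bar f_1+f_2$, where $\|f_2\|_{BV}\le11\eta$, $\|\bar f_1\|_{BV}\le2$, and $\bar f_1$ lies in one of $(C/\eta^6)^m$ subspaces of dimension at most $m$. The functions $f_2$ are covered by $e^{Cm}$ balls of radius $\eta/m$. In each subspace, cover the possible $\bar f_1$ by $e^{Cm}$ balls of radius $1/m$, and each such ball by $(3/\eta)^m$ balls of radius $\eta/m$.

Altogether $(C/\eta)^{Cm}$ balls of radius $4\eta/m=\epsilon/2$ suffice. Moving their centers into $\mathcal H_m$ finishes the proof. ∎

The rest of this section prepares the lower bounds for $d\ge2$. Fix integers $r>d$ and $T$, on which constants may depend. Let $V$ be the space of functions on $R$ that are constant on each cell $(i-1,i]$, vanish outside $(-T,T]$, and are orthogonal to all polynomials of degree less than $r$. Write $|\cdot|_2$ for the $L^2(R)$ norm and $P$ for the orthogonal projection of $L^2(-T,T)$ onto $V$.

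Write $x=(x',x_d)$. For $p=(p',p_d)$ put
$$\ell_p(x')=p'\cdot x'+p_d,\qquad H_p=1\{x_d>\ell_p(x')\}.$$
Given $N$ and $D\ge3T$, let $K=\lceil N^{1/d}\rceil$ and choose distinct $p_1,\dots,p_N\in D\{1,\dots,K\}^d$. Put $\ell_j=\ell_{p_j}$.

Fix a probability measure $\nu$ with a smooth radial density supported in the unit ball of $R^{d-1}$. Let $\mu_0$ be the product of $\nu$ and the uniform law on $|x_d|\le(d+1)DK$. The density of the latter is
$$w\asymp D^{-1}N^{-1/d}.$$
For $\phi\in V$ set $\phi^{[j]}(x)=\phi(x_d-\ell_j(x'))$, and define $\Pi_jf\in V$ by
$$\langle\Pi_jf,\phi\rangle=w^{-1}\int f\phi^{[j]}\,d\mu_0\qquad(\phi\in V).$$
If $f(x)=g(x_d-\ell_j(x'))$, then $\Pi_jf=Pg$. The idea of making ridge functions nearly orthogonal by vanishing moments is due to Siegel and Xu [18].

*Proposition 2:* (a) $|\Pi_jH_p|_2\le C(1+|p-p_j|)^{-r}$.

(b) $\sum_j|\Pi_jg|_2\le C$ for every neuron $g$.

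(c) For $\phi_j\in V$, we have $\|\sum_j\phi_j^{[j]}\|_{\mu_0}^2=(1+O(D^{-r}))\,w\sum_j|\phi_j|_2^2$.

(d) $w\sum_j|\Pi_jf|_2^2\le(1+CD^{-r})\|f\|_{\mu_0}^2$.

Proof. Each $\phi\in V$ equals $\Phi^{(r)}$ for some $\Phi$ supported in $[-T,T]$. With $(\alpha,\beta)=p-p_j$,
$$\langle\Pi_jH_p,\phi\rangle=-\int\Phi^{(r-1)}(\alpha\cdot x'+\beta)\,d\nu(x').$$
This is $O(|\phi|_2)$, and it vanishes if $|\beta|>|\alpha|+T$. For $\alpha\neq0$, the density of $\alpha\cdot x'$ is a fixed smooth density dilated by $|\alpha|$. Integrating by parts $r-1$ times gives $O(|\alpha|^{-r}|\phi|_2)$. This proves (a).

Every member of $\mathcal D$ is almost everywhere equal to some $H_p$, some $1-H_p$, or a function of $x'$ alone. The maps $\Pi_j$ annihilate functions of $x'$. Summing (a) over the lattice and averaging gives (b).

The function $\phi^{[i]}$ is a combination of the $H_{p_i+(0,l)}$, $|l|\le T$, with coefficients $O(|\phi|_2)$. By (a), the cross terms in (c) are at most $Cw|p_i-p_j|^{-r}|\phi_i|_2|\phi_j|_2$. Since $\sum_{j\ne i}|p_i-p_j|^{-r}\le CD^{-r}$, (c) follows.

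Finally, the left side of (d) equals $\int f\sum_j(\Pi_jf)^{[j]}d\mu_0$. Apply Schwarz's inequality and (c). ∎

Next we construct a step function for which a proper subset of the jumps captures less than its proportional share of the squared norm. Put $\mathcal E_S=\operatorname{span}\{1_{(l,\infty)}:l\in S\}$.

*Proposition 3:* Given $r$, there are integers $q_0$ and $T>2q_0$ with the following property. For each $q_0\le q\le2q_0$ there is $\varphi_q\in V$, with jumps exactly at $1,\dots,q$ and $|\varphi_q|_2^2=q$, such that
$$|\varphi_q-Pg|_2^2\ge q-|S|+\tfrac14\qquad(\emptyset\ne S\subsetneq\{1,\dots,q\},\ g\in\mathcal E_S).\tag{2}$$

Proof. Let $q$ be large. Let $\phi_0$ alternate in sign on the $q-1$ cells of $(1,q]$ and vanish elsewhere, with modulus $\sqrt{3/2}$ on the two end cells and $1$ on the others. Then $|\phi_0|_2^2=q$.

Let $P_S$ be the projection onto the compactly supported step functions with jumps in $S$. Then $|P_S\phi_0|_2^2$ is the sum of $|I|^{-1}(\int_I\phi_0)^2$ over the $|S|-1$ intervals $I$ between consecutive points of $S$. An end cell contributes $3/2$, any other single cell contributes $1$, and a longer interval contributes at most $1/2$. If both end cells occur, a longer interval occurs too, since $S$ is proper. Hence
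$$|\phi_0-P_S\phi_0|_2^2\ge q-|S|+\tfrac12 .$$

Let $\mathcal P$ be the space of step functions whose value on $(i-1,i]$ is a polynomial in $i$ of degree less than $r$. Let $\pi$ be the projection of $\phi_0$ onto $1_{(1,q]}\mathcal P$. Then $\phi_0-\pi$ has $r$ vanishing moments.

Equivalence of norms on polynomials gives $\operatorname{Var}\pi\le Cq^{-1/2}|\pi|_2$, with $C=C(r)$. The primitives of $\phi_0$ and $P_S\phi_0$ are bounded by $2$ and $4$. Thus $|\pi|_2^2=\langle\phi_0,\pi\rangle\le2\operatorname{Var}\pi$, so $\operatorname{Var}\pi=O(1/q)$. Also
$$|(\mathrm{Id}-P_S)(\phi_0-\pi)|_2^2\ge q-|S|+\tfrac12-12\operatorname{Var}\pi .$$
Take $\varphi_q=\sqrt q\,(\phi_0-\pi)/|\phi_0-\pi|_2$. The normalizing factor is at least one. So for $q\ge q_0(r)$, all $q$ jumps are nonzero and $|\varphi_q-P_S\varphi_q|_2^2\ge q-|S|+1/3$.

It remains to choose $T$. The quantity $\inf_{g\in\mathcal E_S}|\varphi_q-Pg|_2$ is the $L^2(-T,T)$ distance from $\varphi_q$ to the finite-dimensional space $\mathcal E_S+\mathcal P$. As $T\to\infty$, these distances increase and the minimizers stay bounded. A limit point $g$ has $|\varphi_q-g|_2$ at most the limiting distance. In particular $g\in L^2(R)$, which forces $g$ into the range of $P_S$. Hence (2) holds for large $T$, simultaneously for the finitely many pairs $(q,S)$. ∎

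## III. Main Results

Define the effective width and an associated ratio by
$$\bar m=\min\{m,\ n^{d/(2d+1)}\},\qquad\Theta=n/\bar m^{2+1/d}\ge1 .$$

*Theorem 2:* Let $0<\delta<1$ and $t=\log(2/\delta)$. There is $C=C(d)$ such that the following hold for all $\rho$, $m$, $n$ and $B\ge L$.

(a) With confidence $1-\delta$,
$$\varepsilon(f_z)-\varepsilon(f_\rho)\le A+CB^2\left(\sqrt{\frac{\bar m+t}{n\,\bar m^{1+1/d}}}+\frac tn\right).\tag{3}$$
In particular, $E\mathcal R(f_z)\le CB^2\big(m^{-1/(2d)}n^{-1/2}+n^{-(d+1)/(2d+1)}\big)$.

(b) If $d=1$ and $\Gamma=B^2(\bar m\log(e\Theta)+t)/n$, then with confidence $1-\delta$,
$$\varepsilon(f_z)-\varepsilon(f_\rho)\le A+C\big(\sqrt{A\Gamma}+\Gamma\big).\tag{4}$$

To state the converse, put
$$\mathcal M=\inf_{\hat f\in\mathcal H_m}\sup_\rho E\mathcal R(\hat f),\qquad\mathcal M_0=\inf_{\hat f}\sup_{\rho:\,A=0}E\|\hat f-f_\rho\|^2 .$$
The first infimum is over estimators with values in $\mathcal H_m$, and the second is over all estimators. Clearly $\mathcal M\ge\mathcal M_0$.

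*Theorem 3:* Let $m\ge3$ and $n\ge1$. The constants $c>0$ below depend only on $d$ and $L/B$, and in (b) also on $\epsilon$.

(a) If $d=1$, then $\mathcal M\ge cB^2(\bar mn)^{-1/2}$.

(b) If $d\ge2$, then $\mathcal M\ge cB^2\,\Theta^{-\epsilon}\,\bar m^{-1/(2d)}n^{-1/2}$ for every $\epsilon>0$.

(c) For every $d$, $\mathcal M_0\ge cB^2\,\bar m\log(e\Theta)/n$.

The right side of (4) is at most $2A+C'\Gamma$. The two theorems therefore settle the univariate problem for both leading constants.

*Corollary 1:* Let $d=1$ and $m\ge3$, and fix $B/L$. Then
$$\mathcal M\asymp B^2\big((mn)^{-1/2}+n^{-2/3}\big).$$
The smallest remainder $\mathrm{Rem}$ for which some estimator satisfies $E\|\hat f-f_\rho\|^2\le2A+\mathrm{Rem}$ for all $\rho$ has order
$$B^2\,\frac{\bar m}{n}\log\frac{en}{\bar m^3}.$$
The estimator $f_z$ attains both orders.

*Remark 1:* A wider class is larger, but it is also closer to being convex. Inequality (3) shows that the second effect dominates.

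## IV. Preliminaries

The first lemma combines the local maximal inequality [19, Theorem 2.1] with Bousquet's form of Talagrand's inequality [20].

*Lemma 1:* Let $\mathcal G$ be a pointwise separable class with $|g|\le1$ and $Eg^2\le R^2$ for all $g\in\mathcal G$. Let
$$J\ge\int_0^R\sup_Q\sqrt{1+\log\mathcal N(\epsilon,\mathcal G,L^2_Q)}\,d\epsilon .$$
With probability at least $1-e^{-t}$,
$$\sup_{g\in\mathcal G}\Big|Eg-\frac1n\sum_ig(x_i,y_i)\Big|\le C\Big(\frac J{\sqrt n}+\frac{J^2}{R^2n}+R\sqrt{\frac tn}+\frac tn\Big).$$

The second lemma turns a cube of nearly best approximations into a lower bound. Perturbing a target that has several best approximations is the idea of [11], [12], [13]. We need a finite-sample version for all estimators with values in $\mathcal H_m$. Call $\chi_1,\dots,\chi_k$ an *$s$-system* if
$$\tfrac12s^2|\theta|^2\le\Big\|\sum_i\theta_i\chi_i\Big\|^2\le2s^2|\theta|^2\qquad(\theta\in R^k).$$

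*Lemma 2:* Let $\mu$ be a probability measure on $X$, and take norms in $L^2_\mu$. Let $|u|\le L/2$, and let $F(f)=\|f-u\|^2+\mathrm{const}$. Let $\chi_1,\dots,\chi_k$ be an $s$-system with $\sum|\chi_i|\le1$. Suppose there are functions $f_\circ,u_0$ and numbers $F_*\le4ks^2$ and $\zeta\ge0$ such that:

(i) each $f_\omega=f_\circ+\sum\omega_i\chi_i$, $\omega\in\{\pm1\}^k$, lies in the closure of $\mathcal H_m$ and has $F(f_\omega)\le F_*$;

(ii) $F(f)\ge\max\{F_*-\zeta,\ \|f-u_0\|^2\}$ for all $f\in\mathcal H_m$.

Then
$$\mathcal M\ge\frac L{80}\,ks^2\min\Big\{1,\frac1{s\sqrt n}\Big\}-\zeta .$$

Proof. Put $\tau=\frac L{40}\min\{1,1/(s\sqrt n)\}$ and $\chi_\omega=\sum\omega_i\chi_i$. Draw $\omega$ uniformly. Given $\omega$, let $x\sim\mu$ and let $y\in\{\pm L\}$ have conditional mean $u+\tau\chi_\omega$.

The Kullback–Leibler divergence between laws on $\{\pm L\}$ with means $u'$ and $u$ is at most $(u'-u)^2/(L^2-u^2)$. Let $\bar\omega=E(\omega|z)$, and let $I$ denote mutual information. Pinsker's inequality and the independence of the $\omega_i$ give
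$$E|\bar\omega|^2\le2\sum_iI(\omega_i;z)\le2I(\omega;z)\le\frac{16n\tau^2ks^2}{3L^2}\le\frac k{300}.$$

Let $\hat f$ take values in $\mathcal H_m$, and put $\bar F=EF(\hat f)$. By (ii) and Schwarz's inequality,
$$E\langle\chi_\omega,\hat f-u_0\rangle=E\langle\chi_{\bar\omega},\hat f-u_0\rangle\le\sqrt{ks^2\bar F/150}\le(ks^2+\bar F)/20 .$$
Also $E\langle\chi_\omega,f_\omega-u_0\rangle=\sum\|\chi_i\|^2\ge ks^2/2$. Comparing $\hat f$ with $f_\omega$ gives
$$\begin{aligned}E\mathcal R(\hat f)&\ge\bar F-F_*+2\tau E\langle\chi_\omega,f_\omega-\hat f\rangle\\&\ge\Big(1-\frac\tau{10}\Big)(\bar F-F_*)+\frac\tau{10}(9ks^2-F_*)\ge-\zeta+\frac\tau2ks^2 .\qquad∎\end{aligned}$$

## V. Proofs of the Main Theorems

**Proof of Theorem 2.** Let $f^*$ be the projection of $f_\rho$ onto the closure of $\mathcal K$. By convexity, every $f\in\mathcal H_m$ satisfies
$$\|f-f^*\|^2\le\varepsilon(f)-\varepsilon(f^*)=\mathcal R(f)+\Delta .$$
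Choose $f_0\in\mathcal H_m$ with $\mathcal R(f_0)\le1/n$. Then
$$\|f-f_0\|^2\le2\mathcal R(f)+4\Delta+2/n .\tag{5}$$
So all good networks lie in one small ball, even when $A$ is large. We now localize in the usual way (cf. [8]).

Let $J(R)$ be the entropy integral of Lemma 1 for $\mathcal H_m$. Suppose that $J(R_*)\le CR_*\sqrt p$ for some $R_*>0$ and $p\ge1$. Since $J(R)/R$ is non-increasing, $J(R)\le CR\sqrt p$ for all $R\ge R_*$. Put
$$G=(p+t)/n,\qquad R_0^2=R_*^2+\Delta+G .$$

The functions $g_f=\frac14[(f-y)^2-(f_0-y)^2]$ satisfy $|g_f|\le1$ and $|g_f-g_{f'}|\le|f-f'|$. For each $i\ge0$, apply Lemma 1 to $\{g_f:\|f-f_0\|\le2^iR_0\}$, with $t+i$ in place of $t$. The resulting bound is at most $C2^{3i/2}R_0\sqrt G$, and the failure probabilities sum to at most $\delta$.

The definition of $f_z$ gives $\varepsilon_n(f_z)\le\varepsilon_n(f_0)+2/n$. Use the smallest of the balls that contains $f_z$, together with (5). With confidence $1-\delta$,
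$$\mathcal R(f_z)\le\frac3n+CR_0\sqrt G\,\Big(1+\frac{\mathcal R(f_z)}{R_0^2}\Big)^{3/4}.$$
Since $1/n\le G\le R_0^2$, this implies $\mathcal R(f_z)\le CR_0^2$. Substituting back,
$$\mathcal R(f_z)\le C\Big(\sqrt{(R_*^2+\Delta)G}+G\Big).\tag{6}$$

For (a), take $R_*^2=\bar m^{-1-1/d}$ and $p=\bar m$. Proposition 1 gives $J(R_*)\le CR_*^{1/(d+1)}=CR_*\sqrt p$ and $\Delta\le CR_*^2$. Also $\bar m/n\le R_*^2$. Thus (6) yields (3), and integration over $\delta$ gives the bound in expectation.

For (b), take $R_*^2=\bar m/n$ and $p=\bar m\log(e\Theta)$. The condition on $J$ follows from Theorem 1 if $m\le n^{1/3}$, and from the choice in (a) otherwise. Since $R_*^2\le G$ and $\Delta\le A$, (6) yields (4). ∎

**Proof of Theorem 3.** The family of neurons is invariant under dilations, so we may use any compactly supported measure on $R^d$. A measure on a coordinate axis shows that univariate lower bounds hold in every dimension. We begin with (c).

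*Part (c).* There is $q=q(d)$ with the following property. For every $N$, some measure carries an $s$-system $\chi_1,\dots,\chi_N$ with $s^2\asymp N^{-1/d}$, each member of which lies in the closure of $\mathcal H_q$. For $d=1$, take one half of the indicators of $N$ equal intervals, with $q=2$. For $d\ge2$, use Proposition 2(c) with a fixed small nonzero $\phi\in V$ and a fixed large $D$.

Suppose $m\ge q$. Put $k=\max\{1,\lfloor\bar m/q\rfloor\}$, $M=\lceil256\sqrt\Theta\rceil$ and $N=kM$. Greedy selection gives a code $\mathcal C\subset\{1,\dots,M\}^k$ with Hamming distances at least $k/2$ and
$$|\mathcal C|\ge(M/4)^{k/2}\ge M^{k/4}\ge4 .$$
For $\theta\in\mathcal C$ let
$$f_\theta=\frac hk\sum_{i=1}^k\chi_{(i-1)M+\theta_i},\qquad\text{where}\quad\frac{h^2s^2}k=c_1L^2\,\frac{k\log M}n .$$
For small $c_1$ we have $h^2\le Cc_1L^2M\log M/\Theta\le L^2$. So $|f_\theta|\le L$, and $f_\theta$ lies in the closure of $\mathcal H_m$.

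Take $y\in\{\pm L\}$ with conditional mean $f_\theta$. The divergence of the sample law from the one with mean zero is at most $2c_1k\log M\le\frac14\log|\mathcal C|$. By Fano's inequality, any decoder of $\theta$ errs with average probability at least $1/4$. The squared distances between the $f_\theta$ are at least $h^2s^2/(2k)$, which proves (c) for $m\ge q$.

For $m<q$, the claimed order is $\log(en)/n$, and the univariate case supplies it.

If $m>n^{d/(2d+1)}$, then (a) and (b) follow from (c). From now on $\bar m=m$.

*Part (a).* Let $\mu$ be the law of $x=e^{-\Lambda(1-\xi)}$, where $\xi$ is uniform on $[0,1)$ and $\Lambda\to\infty$. Consider a neuron $g=\sigma(ax+b)$ with $a>0$, and put $x_0=(1+|b|)/a$.

- For $x\ge\Lambda x_0$, we have $g\ge\sigma(\Lambda)$.
- For $0<x\le x_0/\Lambda$, the bound $\sigma'(v)\le e^{-|v|}$ gives $|g-\sigma(b)|\le2/\Lambda$.
- The remaining interval has measure at most $2\log\Lambda/\Lambda$.

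The case $a<0$ follows from $\sigma(-v)=1-\sigma(v)$. Hence every $f\in\mathcal H_m$ is within $o(1)$ in $L^2_\mu$, uniformly in $f$, of a step function with at most $m$ jumps.

Put $k=\lfloor m/3\rfloor$, $M=m+k+1$ and $h=L/(2M)$. Let $I_l=\{\lfloor M\xi\rfloor=l\}$, and define
$$u=u_0=h\lfloor M\xi\rfloor,\qquad\psi_j=\tfrac h2(1_{I_{2j}}-1_{I_{2j-1}})\quad(1\le j\le2k).$$
Subtracting $\psi_j$ removes one of the $m+k$ jumps of $u$. Form $f_\omega$ by subtracting one of $\psi_{2i-1},\psi_{2i}$ for each $i\le k$. Each $f_\omega$ is non-decreasing, starts at zero, has $m$ jumps and is at most $1$. It therefore lies in the closure of $\mathcal H_m$.

The functions $\chi_i=(\psi_{2i}-\psi_{2i-1})/2$ are orthogonal, with squared norm $s^2=h^2/(4M)$. For $F(f)=\|f-u\|^2$ we get $F(f_\omega)=F_*:=kh^2/(2M)=2ks^2$.

No function with at most $m+1$ values does better. To see this, group the levels $0,h,\dots,(M-1)h$ by the nearest of those values. A group of $l$ consecutive levels contributes at least
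$$\frac{h^2\,l(l^2-1)}{12M}\ge\frac{h^2(l-1)}{2M},$$
and the numbers $l-1$ sum to at least $k$.

Thus Lemma 2 applies with $\zeta=o(1)$. Since $s^2\asymp m^{-3}$, for all $m\ge3$ and $n\geq 1$,
$$\mathcal M\ge c\min\{m^{-2},(mn)^{-1/2}\}.\tag{7}$$
This proves (a).

*Part (b).* Fix $r>\max\{d,1/(2\epsilon)\}$, and take $q_0,T$ from Proposition 3. Constants below do not depend on $m$, $n$ or $D$. By (7), we may assume that $m$ exceeds any given constant.

*Step 1: the cube.* Write $m=kq_0+q'$ with $q_0\le q'<2q_0$. Use the construction of Section II with $N=2k+1$ and a large $D$. Set $q_j=q_0$ for $j\le2k$ and $q_N=q'$, and define
$$\psi_j=h\,\varphi_{q_j}^{[j]},\qquad u_0=\sum_{j=1}^N\psi_j,\qquad h=\frac1{k\operatorname{Var}\varphi_{q_0}+\operatorname{Var}\varphi_{q'}}\asymp\frac1m .$$
Let $f_\omega$ be the sum of $\psi_N$ and one of $\psi_{2i-1},\psi_{2i}$ for each $i\le k$. It combines exactly $m$ half-space indicators, with absolute coefficients summing to one. Put $\chi_i=(\psi_{2i}-\psi_{2i-1})/2$.

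Parallel ridges have disjoint supports, so for large $m$,
$$\sum_j|\psi_j|\le ChK^{d-1}\le Cm^{-1/d}\le L/4 .$$

*Step 2: the measure and the target.* We add a small mass that rewards neurons for using the prescribed hyperplanes. Choose a ball $U\subset R^{d-1}$, outside the unit ball, on which $|\ell_i-\ell_j|>2T$ for all $i\ne j$. One exists far out in a generic direction.

For small $\eta>0$, $x'\in U$ and $1\le l\le q_j$, put
$$x^\pm_{j,l}=(x',\ \ell_j(x')+l\pm\eta).$$
Let $\mu_1$ be the counting measure of all these points, averaged uniformly over $x'\in U$. Its mass is at most $4m$. For fixed $x'$ and $j$, call these $2q_j$ points *block $j$*. On block $j$ we have $\psi_i=0$ for $i\ne j$, while the values of $\psi_j$ have sum zero and sum of squares $2h^2q_j$.

Let $0<\gamma\le\min\{1/(8m),\,w/(32q_0)\}$, to be fixed in Step 4. Choose $\vartheta\in[1/2,1]$ so that $\mu=\vartheta\mu_0+\gamma\mu_1$ is a probability measure. Let $\xi(x_{j,l}^\pm)$ be $\pm$ the sign of the jump of $\varphi_{q_j}$ at $l$, and let $\xi=0$ elsewhere. Define
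$$u=u_0+\frac L4\xi,\qquad\Lambda(f)=\int\xi f\,d\mu_1,\qquad F(f)=\|f-u_0\|_\mu^2+\frac{L\gamma}2\big(1-\Lambda(f)\big).$$
Then $|u|\le L/2$ and $F(f)=\|f-u\|_\mu^2+\mathrm{const}$.

A neuron $g$ is monotone in $x_d$ with values in $[0,1]$, so $|\Lambda(g)|\le1$. Hence $F(f)\ge\|f-u_0\|_\mu^2$ on $\mathcal H_m$. Also $\Lambda(f_\omega)=1$.

Put $\bar w=\vartheta w+2\gamma$ and $s^2=\bar wh^2q_0/2$. By Proposition 2(c), for large $D$ the $\chi_i$ form an $s$-system, and
$$F(f_\omega)\le F_*:=(1+CD^{-r})\,2ks^2\le4ks^2 .\tag{8}$$

*Step 3: rewarded neurons.* Call a neuron $g$ *attached* if $|\Lambda(g)|>1/2$. In that case there is a pair $(j,l)$ with
$$|g(x_{j,l}^+)-g(x_{j,l}^-)|\ge\frac1{8m}$$
on a subset of $U$ of relative measure at least $1/(8m)$. Assign $g$ to one such pair, and write $g=\sigma(\kappa(x_d-\ell(x')))$ with $\ell$ affine. Then $|\kappa|\ge1/(4m\eta)$, and on that subset
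$$|\ell-\ell_j-l|\le\eta+\frac{\log(8m)}{|\kappa|}.$$
For fixed $m$, $D$ and $U$, the coefficients of the affine function $\ell-\ell_j-l$ are therefore $O(\eta)$.

Consequently, as $\eta\to0$, $g$ is within $o(1)$ in $L^2_{\mu_0}$ of $H_{p_j+(0,l)}$ or of its complement. Its oscillation on every block $i\ne j$ is also $o(1)$. Both estimates are uniform over attached neurons and over $x'\in U$.

*Step 4: no network is much better than the cube.* Let $f\in\mathcal H_m$. Let $S_j$ be the set of $l$ for which some neuron of $f$ is assigned to $(j,l)$. Let $\beta$ be the sum of the absolute coefficients of the unattached neurons. Then
$$\sum_j(q_j-|S_j|)\ge kq_0,\qquad1-\Lambda(f)\ge\beta/2 .\tag{9}$$

By Step 3 and Proposition 2(a), (b), there are $g_j\in\mathcal E_{S_j}$ with
$$\Pi_j(u_0-f)=h\varphi_{q_j}-Pg_j+e_j,\qquad\sum_j|e_j|_2\le C(\beta+D^{-r})+o(1).$$
Let $v_j=q_j-|S_j|+1/4$ if $0<|S_j|<q_j$, and $v_j=q_j-|S_j|$ otherwise. Proposition 3 gives
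$$|\Pi_j(u_0-f)|_2^2\ge\big(h\sqrt{v_j}-|e_j|_2\big)_+^2\ge h^2v_j-Ch|e_j|_2 .$$
Since $h^2\sum v_j\le Ch$, Proposition 2(d) yields
$$\|f-u_0\|_{\mu_0}^2\ge wh^2\sum_jv_j-Chw(\beta+D^{-r})-o(1).\tag{10}$$

Now suppose $S_j=\emptyset$. Because $\psi_j$ sums to zero on block $j$, the sum of $(f-u_0)^2$ over that block is at least $2h^2q_j-Ch\operatorname{osc}_jf$, where $\operatorname{osc}_jf$ is the oscillation of $f$ there. By monotonicity, the oscillations of one neuron over all blocks sum to at most one. Together with Step 3, this gives
$$\|f-u_0\|_{\mu_1}^2\ge2h^2\sum_{j:S_j=\emptyset}q_j-Ch\beta-o(1).\tag{11}$$

The condition $\gamma\le w/(32q_0)$ ensures that, for every $j$,
$$\vartheta wv_j+2\gamma q_j1\{S_j=\emptyset\}\ge\bar w\,(q_j-|S_j|).$$
Combining this with (9), (10) and (11), we obtain
$$F(f)\ge2ks^2-C_1hw(\beta+D^{-r})+\frac{L\gamma\beta}4-o(1),$$
where $C_1$ does not depend on $\gamma$. Choose $\gamma=4C_1hw/L$. This is admissible for large $m$, since $h\le C/m$ and $w\le Cm^{-1/d}$. The terms in $\beta$ then cancel.

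We have $hw\asymp ks^2$. By (8), for small enough $\eta$ the hypotheses of Lemma 2 hold with $\zeta=Cks^2D^{-r}$.

*Step 5: choice of $D$.* We have $ks^2\asymp m^{-1-1/d}/D$ and $ns^2\le C\Theta$. Lemma 2 gives
$$\mathcal M\ge ks^2\big(c\,\Theta^{-1/2}-CD^{-r}\big).$$
Take $D=C_2\Theta^{1/(2r)}$ with $C_2$ large. Then
$$\mathcal M\ge c\,m^{-1-1/d}\,\Theta^{-1/2-1/(2r)}=c\,\Theta^{-1/(2r)}m^{-1/(2d)}n^{-1/2}.$$
Since $1/(2r)<\epsilon$, this proves (b). ∎

## VI. Conclusion

Two results have been obtained for the regularized FNNs estimator, with no assumption on $\rho_X$ or on the smoothness of $f_\rho$.

1. In the univariate setting of [1], the optimal remainder has order $(mn)^{-1/2}+n^{-2/3}$ for leading constant one, and $\bar m\log(en/\bar m^3)/n$ for leading constant two. The same estimator attains both.

2. In dimension $d$, the remainder for leading constant one is at most of order $m^{-1/(2d)}n^{-1/2}+n^{-(d+1)/(2d+1)}$. No estimator with values in $\mathcal H_m$ improves this by a power of $n$.

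For $d\ge2$ and $m<n^{d/(2d+1)}$, our upper and lower bounds still differ by the factor $\Theta^\epsilon$. The lower bounds also treat $B/L$ as fixed, so the best dependence on a growing ratio $B/L$ is not determined here.

## References

[1] Y. Zhao, D. Yu, Learning rates of neural network estimators via the new FNNs operators. *Proc. IJCNN,* Beijing, 2014.

[2] A. R. Barron, Approximation and estimation bounds for artificial neural networks. *Machine Learning,* 14 (1994), 115-133.

[3] W. S. Lee, P. L. Bartlett, R. C. Williamson, Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. Inf. Theory,* 42 (1996), 2118-2132.

[4] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A distribution-free theory of nonparametric regression.* Springer, 2002.

[5] P. L. Bartlett, S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.,* 3 (2002), 463-482.

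[6] Y. Makovoz, Random approximants and neural networks. *J. Approx. Theory,* 85 (1996), 98-109.

[7] S. Mendelson, Improving the sample complexity using global data. *IEEE Trans. Inf. Theory,* 48 (2002), 1977-1991.

[8] V. Koltchinskii, Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.,* 34 (2006), 2593-2656.

[9] Y. Yang, D. X. Zhou, Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Mach. Learn. Res.,* 25 (2024).

[10] W. Li, F. Liu, L. Shi, Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468, 2026.

[11] W. S. Lee, P. L. Bartlett, R. C. Williamson, The importance of convexity in learning with squared loss. *IEEE Trans. Inf. Theory,* 44 (1998), 1974-1980.

[12] S. Mendelson, Lower bounds for the empirical minimization algorithm. *IEEE Trans. Inf. Theory,* 54 (2008), 3797-3803.

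[13] G. Lecué, S. Mendelson, Sharper lower bounds on the performance of the empirical risk minimization algorithm. *Bernoulli,* 16 (2010), 605-613.

[14] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A,* 69 (1995), 217-232.

[15] J. Matoušek, *Geometric discrepancy.* Springer, 1999.

[16] A. W. van der Vaart, J. A. Wellner, *Weak convergence and empirical processes.* Springer, 1996.

[17] M. S. Birman, M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.,* 2 (1967), 295-317.

[18] J. W. Siegel, J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.,* 24 (2024), 481-537.

[19] A. W. van der Vaart, J. A. Wellner, A local maximal inequality under uniform entropy. *Electron. J. Stat.,* 5 (2011), 192-203.

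[20] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris,* 334 (2002), 495-500.
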